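# Cluster Thresholding with Spatial Activation Guarantees under Unknown Gaussian Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-extent inference gains power by pooling neighbouring voxels, but it must be calibrated to the spatial correlation and does not say which voxels are active. All-resolutions Inference (ARI) bounds the true discovery proportion (TDP) of every region without estimating that correlation, but gains nothing from spatial contiguity. We show that the two advantages can be combined. For a Gaussian $z$-map with an arbitrary unknown correlation matrix, the number of inactive voxels that survive cluster thresholding at one level is controlled by the number of voxels that survive at a lower level. The inequality does not involve the number $m$ of voxels. It gives finite-sample simultaneous TDP bounds from a single map, computable for all supra-threshold clusters of a bounded-degree graph in $O(m\log^{5/2}m)$ time. On such graphs, for every correlation matrix, the bounds certify each voxel of an active cluster once the signal exceeds the critical level of the exactly calibrated extent test by $O(1+\sqrt{\log n})$, where $n$ is the number of active voxels. For non-negative correlations with bounded row sums, and signals concentrated on the target region, we find the sharp threshold for certifying a TDP tending to one: the signal must diverge and must reach the detection threshold for known correlation. Just above this threshold, for small clusters in white noise, every bound that is monotone in the $z$-scores, ARI included, certifies only a small fraction in the worst case.

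## 1 Introduction

Cluster-extent inference (Friston et al., 1994) has two well-known weaknesses. A significant cluster is only known to contain one active voxel (Woo et al., 2014), and the error rate can be badly inflated when the spatial correlation is misspecified (Eklund et al., 2016). ARI (Rosenblatt et al., 2018) avoids both. It gives simultaneous lower confidence bounds for the TDP of all regions under a positive dependence assumption, and Chen et al. (2022) showed how to find all maximal supra-threshold clusters whose bound is high enough.

In that method, space determines which regions are reported but contributes no evidence. A thousand adjacent voxels receive the same bound as a thousand scattered voxels with the same $z$-scores. As a result, a small region in an image of $m$ voxels needs a signal of about $\sqrt{2\log m}$, although an extent test may detect it at a much lower level. This can look unavoidable. If the correlation is unknown, the thousand adjacent voxels might be copies of one noise variable. Indeed, the TDP methods that do use space rely on independence (Durand et al., 2020), or on an extent threshold obtained from a noise model or from permutations (Goeman et al., 2023).

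In this paper we show that spatial pooling needs no information about the correlation of a Gaussian map. If noise has enough opportunities to produce a large cluster at one level, it produces many more at a somewhat lower level. When the lower level shows little that was not already present at the higher level, most voxels at the higher level must therefore be active. Theorem 1 makes this precise for every mean and every correlation matrix.

We use this inequality to construct simultaneous TDP bounds, and prove three results about their power on graphs of bounded degree.

- For every correlation matrix, the bounds localise a cluster at the critical level of the extent test that knows the correlation, plus a margin that does not depend on $m$ (Theorem 4).
- For non-negative correlations with bounded row sums, a variant attains the optimal threshold for a TDP tending to one, including its constant, over a class of spatially concentrated signals (Theorem 5).
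- For clusters of $o(\log m)$ voxels, no monotone bound can do the same, even if the noise is known to be white (Theorem 6).

Section 2 gives the setting and related work. Section 3 presents the inequality, the bounds and an algorithm, and Section 4 treats power. All theorems are proved in the Appendix.

## 2 Simultaneous TDP bounds

### 2.1 Setting

Let $G=(V,E)$ be a connected graph on $m\ge2$ voxels with degrees at most $\Delta$, where $\Delta\ge2$. A *cluster* is a non-empty connected set of voxels, and a *$k$-cluster* is a cluster of size $k$. We observe one map
$$X=\mu+\xi,\qquad \xi\sim N(0,\Sigma),$$
where $\mu\in\mathbb R^V$ and $\Sigma$ is a correlation matrix, possibly singular. The *supra-threshold clusters* at level $z$ are the components of $\{v:X_v\ge z\}$. We write $\bar\Phi$ for the standard normal survival function and $[k]$ for $\{1,\dots,k\}$.

The inactive voxels form the set $T=\{v:\mu_v\le0\}$, and $\tau(S)=|S\setminus T|$ counts the active voxels in $S$. A data-dependent set function $d$ is *valid at $\Sigma$* if, for every $\mu$,
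$$\mathbb P\big(d(S)\le\tau(S)\text{ for all }S\subseteq V\big)\ge1-\alpha .$$
Its TDP bound is $q(S)=d(S)/|S|$. We call $d$ *correlation-free* if it is valid at every correlation matrix. The level $\alpha\in(0,1)$ is fixed throughout.

### 2.2 Existing approaches

Closed testing starts from a level-$\alpha$ test of the hypothesis $I\subseteq T$ for each $I\subseteq V$, with the empty set never rejected. It reports
$$d(S)=\min\{|S\setminus I|:\text{the test for }I\text{ does not reject}\};\tag{1}$$
see Goeman et al. (2021). ARI uses Simes tests, and Goeman et al. (2023) use extent tests. Permutation versions of ARI adapt to the correlation by using subject-level data (Blain et al., 2022; Andreella et al., 2023).

Selective inference offers another route. Benjamini and Heller (2007) and Benjamini et al. (2019) condition on the selection of a region, using a known or estimated covariance. With replicates or a known covariance, one can also select on one part of the data and test on another. A single Gaussian vector with unknown covariance cannot be split into independent informative parts in this way (Dharamshi et al., 2024).

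Two earlier ideas are closest to ours. Ellis et al. (2020) discard large $p$-values, rescale the others, and correct only for the number retained. For independent voxels and no spatial selection, Theorem 1(c) below reduces to their observation. Zrnic and Fithian (2024a, 2024b) correct only for targets that came close to being selected; see also the preprint arXiv:2612.38403 on the winner's curse. Under unknown dependence, Zrnic and Fithian define closeness through a union bound over the candidates, which gives a margin of order $\sqrt{\log m}$. Such a margin would cancel the gain from pooling. Our margin is independent of $m$.

## 3 Correlation-free cluster thresholding

### 3.1 Comparing two levels

A *score* is a map $s:\mathbb R^V\to\mathbb R^V$ with $\|s(x)-s(y)\|_\infty\le\|x-y\|_\infty$. It is a *filter* if also $s_v(x)\le x_v$ for all $v$ and $x$. Its *mask* at level $z$ is
$$M_z=\{v:s_v(X)\ge z\}.$$
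Our main example is the *extent filter*
$$s^k_v(x)=\max_{S\ni v}\ \min_{u\in S}x_u ,$$
where $S$ ranges over $k$-clusters. In mathematical morphology this is the area opening (Vincent, 1993). Its mask $M^k_z$ is the union of the supra-threshold clusters at level $z$ with at least $k$ voxels, which is the output of classical cluster thresholding.

In the following theorem $0/0=0$.

**Theorem 1.** *Let $\mu$ and the correlation matrix $\Sigma$ be arbitrary, let $s$ be a score, and let $z\in\mathbb R$ and $\delta>0$.*

*(a) If $a\in\mathbb R$ and $U$ is a fixed set with $\mathbb P(v\in M_{z+\delta})\le\bar\Phi(a)$ for all $v\in U$, then*
$$\mathbb E\,\frac{|U\cap M_{z+2\delta}|}{|M_z|}\le\frac{\bar\Phi(a+\delta)}{\bar\Phi(a)} .$$

*(b) If $s$ is a filter, then*
$$\mathbb E\,\frac{|T\cap M_{z+2\delta}|}{|M_z|}\le\kappa(z,\delta):=\frac{\bar\Phi(z+2\delta)}{\bar\Phi(z+\delta)}\le e^{-\delta z-3\delta^2/2}.$$

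*(c) If $s$ is a coordinatewise non-decreasing filter and $\Sigma$ has no negative entries, then*
$$\mathbb E\,\frac{|T\cap M_{z+\delta}|}{|M_z|}\le\frac{\bar\Phi(z+\delta)}{\bar\Phi(z)} .$$

The theorem holds for every extent threshold $k$, so a poor choice of $k$ costs power but not validity. The constant in (c) is optimal. For $s(x)=x$, $\mu=0$ and white noise, the left side equals the right side times $\mathbb P(M_z\ne\emptyset)$, which tends to one as $m\to\infty$.

*Remark.* Part (a) with $a=0$ is a reproducibility guarantee. Consider the voxels of $M_{z+2\delta}$ that would enter $M_{z+\delta}$ in at most half of all repetitions of the experiment. On average, their number is at most a fraction $2\bar\Phi(\delta)$ of $|M_z|$.

### 3.2 Constructing simultaneous bounds

Fix a countable family of *terms*. Term $i$ consists of a filter with masks $M^{(i)}$, a level $z_i$, a gap $\delta_i>0$ and a weight $w_i>0$, where $\sum_iw_i\le1$. Define
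$$R_i=M^{(i)}_{z_i+2\delta_i},\qquad \zeta_i=\left\lfloor\frac{\kappa(z_i,\delta_i)\,|M^{(i)}_{z_i}|}{\alpha w_i}\right\rfloor,\qquad d(S)=\max_i\big(|S\cap R_i|-\zeta_i\big)_+ .\tag{2}$$

This bound is correlation-free. By Theorem 1(b) and Markov's inequality, $|T\cap R_i|>\zeta_i$ has probability at most $\alpha w_i$. Outside the union of these events, $\tau(S)\ge|S\cap R_i|-\zeta_i$ for all $i$ and $S$. The last step is the interpolation argument of Blanchard et al. (2020).

The *extent bound* $d_{\rm ext}$ uses the filter $s^k$ for every $k\in[m]$, together with all positive integers $z$ and $\delta$. Its weights are
$$w=\frac1{k(k+1)\,z(z+1)\,\delta(\delta+1)} .$$
The user therefore has no thresholds to choose. Since $z(z+1)<e^{z}$ and $\delta(\delta+1)\le2e^{\delta^2/2}$, every term satisfies
$$\kappa(z,\delta)/w<4k^2e^{-\delta^2}.\tag{3}$$

### 3.3 Calculating the bounds for all supra-threshold clusters

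We use the following construction of Chen et al. (2022, Sections 3.1 and 3.3). For a sparse graph, it builds in $O(m\log m)$ time a rooted forest on $V$ in which every supra-threshold cluster is the vertex set $S_v$ of the subtree at some $v$. It also produces lists of voxels, of total length $O(m\log m)$, such that each $S_v$ is an initial segment of a list.

Let $c_t(v)$ be the size of the supra-threshold cluster at level $t$ that contains $v$, with $c_t(v)=0$ if $X_v<t$. Then $v\in M^k_t$ exactly when $k\le c_t(v)$. This lets us process all extent thresholds together.

> **Algorithm 1.** Compute $d_{\rm ext}(S_v)$ for all $v$.
>
> 1. Put $t_0=1+2\lceil\sqrt{\log(4m/\alpha)}\,\rceil$. Compute $c_t(v)$ and $|M^k_t|$ for all $t\in[t_0]$, $v\in V$ and $k\in[m]$. Set $D_v=0$ for all $v$.
> 2. For $t=3,\dots,t_0$:
>    1. For each $k$, set $a_k=-\min\zeta_{(k,z,\delta)}$, minimising over $z+2\delta=t$.
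>    2. Traverse each list. On reading voxel $u$, add one to $a_1,\dots,a_{c_t(u)}$. On completing a segment $S_v$, replace $D_v$ by $\max\{D_v,\max_ka_k\}$. Undo the additions at the end of the list.
> 3. Return $(D_v)_{v\in V}$.

**Theorem 2.** *Algorithm 1 returns $d_{\rm ext}(S_v)$ for every $v$. For fixed $\alpha$ and $\Delta$ it takes $O(m\log^{5/2}m)$ time, counting arithmetic operations and evaluations of $\bar\Phi$ as unit cost.*

The query step of Chen et al. (2022, Section 3.4) needs only the values of $q$ on the forest. The maximal supra-threshold clusters with $q_{\rm ext}\ge\gamma$ can thus be listed in time linear in the output, for any $\gamma$ chosen after seeing the data.

### 3.4 Allowing unknown variances

Group analyses usually produce $t$-maps, which are not jointly Gaussian. A version of the inequality holds for these as well.

Suppose that $N\ge3$ subject maps are independent and normal, with common mean $\mu$ and a common covariance matrix with positive diagonal. Let $t_v$ be the one-sample $t$-statistic. In this subsection only, we apply the filter to the angles
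$$X_v=\arctan\big(t_v/\sqrt{N-1}\big).$$
Let $\bar F$ be the survival function of $X_v$ when $\mu_v=0$. Its density is proportional to $\cos^{N-2}$ on $(-\pi/2,\pi/2)$.

**Theorem 3.** *For every $L>1$ there is an event $\Omega$ of probability at least $1-m(2L-1)^{-(N-1)}$ such that, for every filter and all $z\ge0$ and $\delta>0$ with $z+\delta<\pi/2$,*
$$\mathbb E\left[\mathbf 1_\Omega\frac{|T\cap M_{z+2\delta}|}{|M_z|}\right]\le\frac{\bar F(z+\delta+\delta/L)}{\bar F(z+\delta)} .$$

With this ratio in place of $\kappa$, the bound (2) has error probability at most $\alpha+m(2L-1)^{-(N-1)}$. For $N=33$ and $m=145872$, the dimensions of the auditory data of Chen et al. (2022), the choice $L=3/2$ makes the added term smaller than $10^{-4}$.

## 4 Power

### 4.1 Comparison with the exactly calibrated extent test

An extent test that knows $\Sigma$ uses a level $u$ at which noise rarely produces a $k$-cluster. Our bound needs only a little more signal than $u$.

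**Theorem 4.** *Let $\Sigma$ be any correlation matrix, let $k\in[m]$ and $\beta\in(0,1)$, and let $u\ge0$ satisfy*
$$\mathbb P(\xi>u\text{ throughout some }k\text{-cluster})\le\beta .$$
*Let $n=\tau(V)$ and $1\le r\le n$. Suppose that $\mu\ge b$ on a union $A$ of $k$-clusters, where*
$$b\ge u+3+4\sqrt{\log\frac{4\Delta k^3n}{\alpha\beta r}} .$$
*Then, with probability at least $1-2\beta$, there is a union $R$ of supra-threshold clusters such that*
$$|A\setminus R|<r\qquad\text{and}\qquad d_{\rm ext}(S)>|S|-r\quad\text{for all }S\subseteq R .$$

With $r=1$, the query with $\gamma=1$ returns clusters that cover $A$. Every voxel of $A$ is then declared active with strong family-wise error control, whereas the classical extent test asserts one active voxel per cluster.

With $r$ a fixed fraction of $n$, the margin is $O(1+\sqrt{\log k})$ and depends on neither $m$ nor $n$. For example, suppose that $\Sigma$ has non-negative entries and bounded row sums. For $k=\lceil\log m\rceil$ we may take $u=O(1)$, by (6) and (7) in the Appendix. If the active set is a union of such clusters, of any shape, a signal of order $\sqrt{\log\log m}$ certifies any fixed proportion of it below one.

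### 4.2 The optimal threshold

In this subsection the true $\Sigma$ has non-negative entries and row sums at most $\Lambda$. It need not be stationary. This assumption concerns power only, and our bounds remain valid at every correlation matrix.

The *capacity* of a set $S$ is
$$\operatorname{cap}(S)=\max\Big\{2\sum_va_v-a^\top\Sigma a:\ a\ge0,\ a_v=0\text{ for }v\notin S\Big\}.$$
It acts as the number of independent voxels in $S$, and is the usual rate for high excursions of Gaussian fields (Adler et al., 2014). For $k\in[m]$, define $u_*\ge0$ by
$$\sum_{S\text{ a }k\text{-cluster}}\exp\big(-u_*^2\operatorname{cap}(S)/2\big)=1 .\tag{4}$$
For white noise, fixed $\Delta$ and $k=o(\log m)$, we have $u_*^2\sim2\log m/k$. This is the familiar threshold for detecting a cluster (Arias-Castro et al., 2011).

For $b>0$, let $\Theta(k,b)$ consist of the pairs $(\mu,A)$ in which $A$ is a non-empty union of $k$-clusters, $\mu\ge b$ on $A$, and
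$$|\{v:\mu_v>1\}|\le(1+\Lambda b)|A| .$$
The last condition lets the signal fade out around $A$, but keeps its strong part comparable in size to $A$.

When $b$ grows slowly, a few low voxels can break a thin region into short pieces. We therefore use a filter that tolerates holes. For integers $z\ge2$ and $j\in[z^2]$, put $k_{z,j}=\lceil j\log m/z^3\rceil$ and
$$s_v(x)=\min_{i\in[k_{z,j}]}\ \max_{S\ni v,\ S\text{ an }i\text{-cluster}}\big(\text{the }(\lfloor i/z\rfloor+1)\text{-th smallest value of }x\text{ on }S\big).$$
Order statistics, maxima and minima preserve the Lipschitz property, and $i=1$ gives $s_v(x)\le x_v$. So $s$ is a filter. A voxel belongs to its mask at level $t$ if, for each $i\le k_{z,j}$, it lies in an $i$-cluster with at most $i/z$ values below $t$.

The *porous bound* $d_{\rm por}$ is (2) with these filters, level $z$, all positive integer gaps $\delta$, and weights $1/\{z^3(z+1)\delta(\delta+1)\}$. It is correlation-free and does not depend on $\Sigma$, $\Lambda$, $k$ or $b$.

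**Theorem 5.** *Fix $\Delta$, $\Lambda$ and $\varepsilon\in(0,1)$, and let $\Sigma$ have non-negative entries and row sums at most $\Lambda$.*

*(a) There are $b_0,c>0$, depending only on $\varepsilon,\alpha,\Delta,\Lambda$, such that if $b\ge\max\{b_0,(1+\varepsilon)u_*\}$, then*
$$\inf_{(\mu,A)\in\Theta(k,b)}\mathbb P\big(q_{\rm por}(A)\ge1-e^{-cb^2}\big)\ge1-e^{-cb^2}.$$

*(b) Along any sequence of problems with $u_*\to\infty$ and $b\le(1-\varepsilon)u_*$, every bound that is valid at the true $\Sigma$ satisfies*
$$\inf_{(\mu,A)\in\Theta(k,b)}\mathbb P\big(q(A)>0\big)\le\alpha+o(1).$$

*(c) Let $b,t>0$ and $p=\bar\Phi(b+t)$. For every correlation-free bound and every $k$-cluster $A$,*
$$\inf_{\mu:(\mu,A)\in\Theta(k,b)}\mathbb P\big(q(A)>1-p/2\big)\le\frac{\alpha}{1-2\bar\Phi(t)}+\frac{4\Lambda}{kp}.$$

Consider a sequence of such problems with $m\to\infty$. Call it *certifiable* if some correlation-free bounds have $q(A)\to1$ in probability, uniformly over $\Theta(k,b)$.

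**Corollary.** *If $b\to\infty$ and $\liminf b/u_*>1$, the sequence is certifiable, by the porous bound. If the sequence is certifiable, then $b\to\infty$ and $\liminf b/u_*\ge1$.*

So ignorance of the correlation does not change the constant in the threshold. It does force the signal to diverge, though arbitrarily slowly. By (c), this requirement remains even when the location of $A$ is known. Part (c) also shows that the uncertified fraction in (a) is optimal up to the value of $c$ when $k$ is large.

### 4.3 A barrier for monotone bounds

Call a bound *conventional* if it satisfies either of the following conditions.

- Each $d(S)$ is non-decreasing in every $z$-score.
- The bound has the form (1), and the test for $I$ uses only the $z$-scores in $I$.

ARI and the bounds of Durand et al. (2020) are conventional. So are the bounds of Goeman et al. (2023) with non-random extent thresholds.

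**Theorem 6.** *Let $\Sigma$ be the identity, fix $\Delta$ and $\varepsilon\in(0,1)$, and let $m\to\infty$ with $k=o(\log m)$. For any $b=b_m>0$, put $j=\min\{k,\lfloor2(1-\varepsilon)\log m/b^2\rfloor\}$. For every conventional bound that is valid at this $\Sigma$, there is a $k$-cluster $A$ such that, under $\mu=b\mathbf 1_A$,*
$$\mathbb P\big(d(A)>k-j\big)\le\alpha+o(1).$$

Suppose that also $k\to\infty$ and $b=\lambda u_*$ for a fixed $\lambda>1$. The TDP that a conventional bound can reliably certify is then at most $1-\lambda^{-2}$ in the limit, while $q_{\rm por}(A)\to1$. At 10% above the detection threshold, this is about 17% against 100%.

If moreover $k\log k=o(\log m)$, Theorem 4 gives $q_{\rm ext}(A)=1$ with probability tending to one. For that conclusion a conventional bound needs $b\ge(1-o(1))\sqrt{2\log m}$, which is $\sqrt k$ times the detection threshold.

Our bounds escape the barrier because they use the absence of clusters elsewhere as evidence. Raising distant $z$-scores can enlarge $M_z$ and lower the bound.

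## 5 Discussion

We have shown that cluster extent can be turned into voxelwise guarantees from one Gaussian $z$-map, with no model or estimate of its correlation. The bounds are simultaneous over all regions and fit the adaptive thresholding framework of Chen et al. (2022). Theorem 1 does not refer to a graph, so it also covers other selection rules, such as the minimum of $x_v$ and a local average, a local median or an average over an anatomical region.

The results are theoretical, and we have not evaluated the bounds on imaging data. At present image sizes, gains should be expected only for focal activation. Under non-negative correlation, a single prespecified term based on Theorem 1(c) replaces the multiplicity $m$ by $|M_z|/\bar\Phi(z)$. For $m=225212$ and $z=2$, this is a reduction when fewer than about 5100 voxels survive at level $z$. Allowing negative correlations and spreading weight over many terms both cost more. When the Simes inequality holds, one can take the maximum of our bound and that of ARI, each at level $\alpha/2$. We claim no advantage over data splitting when replicates are available.

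Some questions remain. Optimality is proved only for non-negative correlations with bounded row sums, and for $t$-maps we prove validity but not power. Each porous filter can be evaluated in polynomial time by enumerating clusters of at most $\lceil\log m\rceil$ voxels, but we have a near-linear algorithm only for the extent bound. Finally, we do not know whether the second gap $\delta$ in Theorem 1(b) is necessary.

## Appendix

### Proof of Theorem 1

We start with a reduction. Let $y\le y'\le y''$. Suppose that, for all $v\in U$ and all integers $j\ge1$, the events
$$B=\{v\in M_{y''},\ |M_y|\le j\},\qquad B'=\{v\in M_{y'},\ |M_{y'}|\le j\}$$
satisfy $\mathbb P(B)\le\kappa\,\mathbb P(B')$. Multiply by $1/(j(j+1))$ and sum over $j$ and $v$. Since $\sum_{j\ge i}1/(j(j+1))=1/i$, we obtain
$$\mathbb E\frac{|U\cap M_{y''}|}{|M_y|}\le\kappa\,\mathbb E\frac{|U\cap M_{y'}|}{|M_{y'}|}\le\kappa .\tag{5}$$
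We also use that $\bar\Phi(t+\delta)/\bar\Phi(t)$ is non-increasing in $t$, because $\bar\Phi$ is log-concave.

(a) Take $(y,y',y'')=(z,z+\delta,z+2\delta)$. Write $X=\mu+\Sigma^{1/2}g$ with $g$ standard normal, and regard $B$ and $B'$ as sets of values of $g$. The rows of $\Sigma^{1/2}$ are unit vectors. Moving $g$ by Euclidean distance at most $\delta$ therefore changes every coordinate of $X$, and hence every score, by at most $\delta$.

If such a move starts in $B$, then afterwards $v\in M_{z+\delta}$, and the new mask $M_{z+\delta}$ is contained in the old mask $M_z$. So $B'$ contains the $\delta$-neighbourhood of $B$.

The Gaussian isoperimetric inequality of Borell and Sudakov–Tsirelson (see Ledoux, 2001) states that the $\delta$-neighbourhood of a Borel set of measure $\bar\Phi(t+\delta)$ has measure at least $\bar\Phi(t)$. We may assume $\mathbb P(B)>0$ and write $\mathbb P(B)=\bar\Phi(t+\delta)$. Then $\bar\Phi(t)\le\mathbb P(B')\le\bar\Phi(a)$, so $t\ge a$ and
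$$\mathbb P(B)\le\frac{\bar\Phi(t+\delta)}{\bar\Phi(t)}\,\mathbb P(B')\le\frac{\bar\Phi(a+\delta)}{\bar\Phi(a)}\,\mathbb P(B').$$
Now apply (5).

(b) For $v\in T$ we have $s_v(X)\le X_v\le\xi_v$. Thus (a) applies with $U=T$ and $a=z+\delta$. The normal density satisfies $\varphi(x+\delta)\le e^{-a\delta-\delta^2/2}\varphi(x)$ for $x\ge a$, and integrating gives the exponential bound.

(c) Take $(y,y',y'')=(z,z,z+\delta)$ and $v\in T$. Write $X=Y+\xi_v\Sigma_{\cdot v}$, where $Y$ is independent of $\xi_v$, and condition on $Y$. The entries of $\Sigma_{\cdot v}$ lie in $[0,1]$, so every score is a non-decreasing, 1-Lipschitz function of $\xi_v$.

The values of $\xi_v$ for which $B$ occurs therefore form an interval. If it is non-empty, its endpoints satisfy $z+\delta\le t_1\le t_2\le\infty$. Lowering $\xi_v$ by at most $\delta$ from a point of this interval keeps $v$ in $M_z$ and cannot enlarge $M_z$. Hence $B'$ occurs throughout $(t_1-\delta,t_2)$. The ratio of the conditional probabilities of $B$ and $B'$ is at most
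$$\frac{\bar\Phi(t_1)-\bar\Phi(t_2)}{\bar\Phi(t_1-\delta)-\bar\Phi(t_2)}\le\frac{\bar\Phi(t_1)}{\bar\Phi(t_1-\delta)}\le\frac{\bar\Phi(z+\delta)}{\bar\Phi(z)} .$$
Average over $Y$ and apply (5). ∎

### Proof of Theorem 2

By (3), the term with $k=z=1$ and $\delta=(t_0-1)/2$ has $\zeta=0$. Its set $R$ is $\{v:X_v\ge t_0\}$, which contains $R_i$ for every term with $z+2\delta\ge t_0$. Terms with $z+2\delta>t_0$ can therefore be omitted from (2).

In round $t$, after an initial segment $S$ has been read, we have
$$a_k=|S\cap M^k_t|-\min_{z+2\delta=t}\zeta_{(k,z,\delta)} .$$
Maximising over $k$ and $t$ proves correctness.

For each $t$, a graph search finds all $c_t(v)$ in $O(m)$ time, and cumulative counts give all $|M_t^k|$. Computing all the values $\zeta$ takes $O(mt_0^2)$ time.

Store $(a_k)$ in a segment tree that supports addition on an interval and a global maximum, each in $O(\log m)$ time. The lists have total length $O(m\log m)$, so each round takes $O(m\log^2m)$ time. There are at most $t_0=O(\sqrt{\log m})$ rounds. ∎

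### Proof of Theorem 3

Let $\eta_v\in\mathbb R^N$ hold the subjects' noise values at $v$. Put $\rho_v=\|\eta_v\|_2$, which is positive almost surely, and put $\psi_v=\arcsin\langle\eta_v/\rho_v,\omega\rangle$, where $\omega=N^{-1/2}(1,\dots,1)$. Then
$$\tan X_v=\frac{\sqrt N\mu_v+\rho_v\sin\psi_v}{\rho_v\cos\psi_v}.$$
The joint law of $(\eta_v)$ is invariant under a common rotation. We may therefore take $\omega$ to be uniform on the unit sphere and independent of $(\eta_v)$, and then condition on $(\eta_v)$. Each $\psi_v$ is 1-Lipschitz in $\omega$ for the geodesic distance and has survival function $\bar F$.

Differentiation gives
$$\frac{\partial X_v}{\partial\psi_v}=\cos^2X_v+\sin X_v\cos X_v\tan\psi_v=\frac{\cos\psi_v+\cos(2X_v-\psi_v)}{2\cos\psi_v}.$$
This has absolute value at most $L$ when $|\psi_v|\le\psi_0:=\arccos(1/(2L-1))$. Define $\tilde X_v$ by the formula for $X_v$, with $\psi_v$ truncated to $[-\psi_0,\psi_0]$. Then $\tilde X_v$ is $L$-Lipschitz in $\omega$. For $v\in T$, the inequality $\tilde X_v\ge z+\delta$ implies $\psi_v\ge z+\delta$, because $\mu_v\le0$ and $z+\delta>0$.

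Form the events $B$ and $B'$ in the proof of Theorem 1(a) from $\tilde X$. Then $B'$ contains the $\delta/L$-neighbourhood of $B$, and $\mathbb P(B')\le\bar F(z+\delta)$. Lévy's isoperimetric inequality on the sphere (see Ledoux, 2001) states that the $h$-neighbourhood of a set of measure $\bar F(t+h)>0$ has measure at least $\bar F(t)$. The function $\bar F$ is log-concave because its density is. The argument for Theorem 1(a) thus gives the claimed bound for $\tilde X$, without the indicator.

Finally, $\tilde X=X$ on $\Omega=\{\max_v|\psi_v|\le\psi_0\}$. The variable $\cos^2\psi_v$ has the ${\rm Beta}((N-1)/2,1/2)$ distribution, which is stochastically larger than ${\rm Beta}((N-1)/2,1)$. Hence $\mathbb P(|\psi_v|>\psi_0)\le(\cos\psi_0)^{N-1}$, and a union bound completes the proof. ∎

### Proof of Theorem 4

Put $\ell=\log\{4\Delta k^3n/(\alpha\beta r)\}$. Use the term with extent $k$, level $z=\lfloor u\rfloor+1$ and gap $\delta=\lceil\sqrt\ell\,\rceil$, and let $R=M^k_{z+2\delta}$.

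With probability at least $1-\beta$, no $k$-cluster has $\xi>u$ throughout. Since $X\le\xi$ on $T$, each component of $\{v\in T:X_v\ge z\}$ then has fewer than $k$ voxels. Such a component can meet $M^k_z$ only if it is adjacent to an active voxel, and at most $\Delta n$ components are. Therefore
$$|M^k_z|\le n+\Delta n(k-1)\le\Delta kn .$$
By (3), $\zeta<4\Delta k^3ne^{-\ell}/\alpha<r$. This gives the bound on $d_{\rm ext}(S)$ for $S\subseteq R$.

Next, $z+2\delta\le b-2\sqrt\ell$. Each $v\in A$ lies in a $k$-cluster contained in $A$, so $\mathbb P(v\notin R)\le k\bar\Phi(2\sqrt\ell)\le ke^{-\ell}$. As $|A|\le n$, we get $\mathbb E|A\setminus R|\le\beta r$. Markov's inequality gives $\mathbb P(|A\setminus R|\ge r)\le\beta$. ∎

### Preliminaries for Theorems 5 and 6

A walk around a spanning tree of an $i$-cluster has length $2(i-1)$ and determines the cluster. Hence
$$\text{at most }\Delta^{2i}\text{ clusters of size }i\text{ contain a given voxel.}\tag{6}$$

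Let $\Sigma$ have non-negative entries and row sums at most $\Lambda$. For $a\ge0$ we have $a^\top\Sigma a\ge\sum_va_v^2$, so the maximum defining $\operatorname{cap}(S)$ is attained at some $a_S$. The first-order conditions say that $(\Sigma a_S)_v\ge1$ on $S$, with equality wherever $(a_S)_v>0$. Consequently the entries of $a_S$ lie in $[0,1]$, and
$$a_S^\top\Sigma a_S=\sum_v(a_S)_v=\operatorname{cap}(S).$$
Inserting $a=\mathbf 1_S/\Lambda$ in the definition, and applying the normal tail bound to $a_S^\top\xi$, gives for $t\ge0$
$$|S|/\Lambda\le\operatorname{cap}(S)\le|S|,\qquad\mathbb P(\xi\ge t\text{ on }S)\le e^{-t^2\operatorname{cap}(S)/2}.\tag{7}$$
Dropping non-negative cross terms and using $2a_v-a_v^2\le1$ gives
$$\operatorname{cap}(S)\le\operatorname{cap}(S')+|S\setminus S'|\qquad\text{for }S'\subseteq S.\tag{8}$$
There are at least $m/k$ clusters of size $k$, because they cover $V$. So (4) and (7) imply
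$$\log m\le\log k+ku_*^2/2 .\tag{9}$$

The lower bounds use the following form of the standard mixture argument.

**Lemma.** *Let $a_1,\dots,a_K$ be vectors with $\Gamma_{ij}=a_i^\top\Sigma a_j\ge0$. Suppose that, along a sequence with $g\to\infty$ and for a fixed $\theta>0$,*
$$\max_i\Gamma_{ii}\le g,\qquad\max_i\sum_j\Gamma_{ij}\le e^{o(g)},\qquad\log K\ge(1+\theta)g/2 .$$
*Then the total variation distance between $P_0=N(0,\Sigma)$ and the average of the laws $P_i=N(\Sigma a_i,\Sigma)$ tends to zero.*

*Proof.* The likelihood ratio of $P_j$ to $P_0$ is $L_j=\exp(a_j^\top X-\Gamma_{jj}/2)$. Let $Z=K^{-1}\sum_jL_j$. Fix $\rho>0$ and put $J_i=\{j:\Gamma_{ij}>\rho\}$, so that $|J_i|\le e^{o(g)}$. Since $\mathbb E_iL_j=e^{\Gamma_{ij}}$, the sum $W_i=K^{-1}\sum_{j\notin J_i}L_j$ satisfies $\mathbb E_iW_i\le e^\rho$.

Under $P_i$, the variable $\log L_j$ is normal with variance at most $g$ and mean $\Gamma_{ij}-\Gamma_{jj}/2\le\Gamma_{ii}/2\le g/2$. It exceeds $g/2+\theta g/4$ with probability at most $e^{-\theta^2g/32}$. With probability $1-o(1)$, the indices in $J_i$ thus contribute at most $e^{o(g)-\theta g/4}$ to $Z$. So the event $F_i=\{Z\le W_i+\rho\}$ has $P_i(F_i)\to1$, uniformly in $i$.

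Hölder's inequality gives
$$P_i(F_i)\le(\mathbb E_iZ^{-1/2})^{2/3}(\mathbb E_iZ\mathbf 1_{F_i})^{1/3}\le(\mathbb E_iZ^{-1/2})^{2/3}(e^\rho+\rho)^{1/3}.$$
Therefore
$$\mathbb E_0Z^{1/2}=K^{-1}\sum_i\mathbb E_iZ^{-1/2}\ge(e^\rho+\rho)^{-1/2}-o(1).$$
As $\rho$ is arbitrary, the Hellinger affinity tends to one, which implies the claim. ∎

### Proof of Theorem 5

**(a)** We take $b_0$ sufficiently large. The constant $c>0$ depends only on $\varepsilon,\alpha,\Delta,\Lambda$ and may decrease from one occurrence to the next.

*Choice of a term.* Put $\theta=\varepsilon/20$, $z=\lfloor(1-4\theta)b\rfloor$ and $\delta=\lfloor\theta b\rfloor$. Since $(1-4\theta)(1+\varepsilon)>1$,
$$(z-1)^2(1-2\Lambda/z)\ge u_*^2+cb^2 .\tag{10}$$
By (9), $\log m\le k(1+b^2/2)\le kz^2$, so $k_{z,1}\le k$. Take the largest $j\in[z^2]$ for which $k':=k_{z,j}\le k$. If $j=z^2$, then $k'\ge\log m/z$. Otherwise $k'>k-\log m/z^3\ge k-k/z$. Let $M_z$, $R$ and $\zeta$ belong to the term $(z,j,\delta)$.

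*The lower mask is small.* Call an $i$-cluster *high* if $\xi\ge z-1$ on all but at most $i/z$ of its voxels. By (6) and (7), a given voxel lies in a high $i$-cluster with probability at most
$$\big(2\Delta^2e^{-(z-1)^2/(4\Lambda)}\big)^i\le e^{-cb^2i}.\tag{11}$$

We claim that a high $k'$-cluster exists with probability at most $e^{-cb^2}$. If $k'\ge\log m/z$, this follows from (11) and $m\le e^{zk'}$.

Otherwise $k'>k-k/z$. As $G$ is connected, a high $k'$-cluster extends to a $k$-cluster $S$. Then $\xi\ge z-1$ on a subset $S'$ of $S$ with $|S\setminus S'|\le2k/z$. By (7) and (8), $\operatorname{cap}(S')\ge(1-2\Lambda/z)\operatorname{cap}(S)$. Using (10) and (4), the probability that such $S$ and $S'$ exist is at most
$$\sum_S2^k\exp\big(-(u_*^2+cb^2)\operatorname{cap}(S)/2\big)\le2^ke^{-cb^2k/(2\Lambda)} .$$
This proves the claim.

Let $H=\{v:\mu_v>1\}$. If $v\in M_z$ has graph distance $i\ge1$ from $H$, then every cluster of size $\min\{i,k'\}$ through $v$ avoids $H$. By the definition of the mask, one of these clusters is high. The claim therefore excludes $i\ge k'$, outside an event of probability $e^{-cb^2}$.

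At most $|H|\Delta^i$ voxels have distance $i$ from $H$. By (11), the expected number of voxels of $M_z$ with $1\le i<k'$ is at most $|H|e^{-cb^2}$. Hence, with probability at least $1-e^{-cb^2}$,
$$|M_z|\le2|H|\le2(1+\Lambda b)|A| .$$
The inverse weight of the term is bounded by a polynomial in $b$, while $\kappa(z,\delta)\le e^{-\delta z}$. On this event, therefore, $\zeta\le e^{-cb^2}|A|$.

*The upper mask covers most of $A$.* Let $v\in A$. For each $i\le k'$, fix an $i$-cluster through $v$ inside $A$. We have $z+2\delta\le b-2\theta b$. If $v\notin R$, then for some $i$ the chosen cluster contains $h=\lfloor i/z\rfloor+1$ voxels with $\xi\le-2\theta b$.

There are $\binom ih\le(ez)^h$ choices for these voxels, and each $h$ arises from at most $z$ values of $i$. Applying (7) to $-\xi$ gives
$$\mathbb P(v\notin R)\le z\sum_{h\ge1}\big(ez\,e^{-2\theta^2b^2/\Lambda}\big)^h\le e^{-cb^2}.$$
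By Markov's inequality, $|A\setminus R|\le e^{-cb^2}|A|$ with probability at least $1-e^{-cb^2}$. The result follows from $d_{\rm por}(A)\ge|A|-|A\setminus R|-\zeta$.

**(b)** Fix $\theta>0$ with $(1-\varepsilon)^2(1+\theta)^3\le1$. Cover $[k/\Lambda,k]$ by $O(1)$ intervals $[x,(1+\theta)x]$ with $x\ge k/\Lambda$. For one of these intervals, the $k$-clusters whose capacity lies in it contribute at least a fixed fraction of the sum (4). Their number $K$ satisfies $\log K\ge u_*^2x/2-O(1)$.

Apply the Lemma to the vectors $ba_S$ of these clusters, with $g=(1-\varepsilon)^2(1+\theta)u_*^2x$. We have $g\to\infty$, $k=o(g)$ and $b^2=O(g)$. The conditions on $\Gamma_{ii}$ and $\log K$ hold eventually, by the choice of $\theta$.

The vector $\Sigma a_S$ is non-negative, and its entries sum to at most $\Lambda k$. The entries of each $a_{S'}$ are at most one. By (6), the row sums of $\Gamma$ are therefore at most $b^2\Lambda k\Delta^{2k}\le e^{o(g)}$.

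The mean $\mu_S=b\Sigma a_S$ is at least $b$ on $S$, and at most $\Lambda bk$ of its entries exceed one. So $(\mu_S,S)\in\Theta(k,b)$. Under $\mu=0$, the event that some set has a positive bound has probability at most $\alpha$. By the Lemma, its average probability under the means $\mu_S$ is at most $\alpha+o(1)$. Its probability under at least one $\mu_S$ is then equally small.

**(c)** Let $Z$ be standard normal and independent of $\xi$. Apply the bound to the map
$$Y=(b+2t)\mathbf 1_A+(Z-t)\mathbf 1_V+\xi .$$
We read this map in two ways.

Given $\xi$, it is Gaussian with mean $(b+2t)\mathbf 1_A-t\mathbf 1_V+\xi$ and with all correlations equal to one. The number of inactive voxels in $A$ is then $n_0=|\{v\in A:\xi_v\le-b-t\}|$. Since the bound is correlation-free, $\mathbb P(d(A)>k-n_0)\le\alpha$.

Given $Z$, the map is Gaussian with correlation matrix $\Sigma$. If $|Z|\le t$, its mean is at least $b$ on $A$ and non-positive elsewhere, so it forms a pair in $\Theta(k,b)$ with $A$.

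Let $f$ be the infimum in the statement. As $n_0$ is independent of $Z$,
$$\alpha\ge\mathbb P\big(|Z|\le t,\ q(A)>1-p/2,\ n_0\ge kp/2\big)\ge(1-2\bar\Phi(t))\big(f-\mathbb P(n_0<kp/2)\big).$$
We have $\mathbb En_0=kp$. By Gebelein's (1941) inequality, functions of two jointly normal variables have correlation at most the absolute correlation of those variables. Hence $\operatorname{Var}n_0\le\Lambda kp$. Chebyshev's inequality gives $\mathbb P(n_0<kp/2)\le4\Lambda/(kp)$, which proves (c). ∎

### Proof of the Corollary

Sufficiency is Theorem 5(a).

For necessity, suppose first that $b$ is bounded along a subsequence. Pass to a further subsequence on which either $k\to\infty$ or $k$ is bounded. In the first case, (c) contradicts certifiability when $t$ is chosen with $1-2\bar\Phi(t)>\alpha$. In the second case, $u_*\to\infty$ by (9), and (b) gives the contradiction. Hence $b\to\infty$.

If now $b\le(1-\varepsilon)u_*$ along a subsequence, then $u_*\to\infty$ along it, and (b) again contradicts certifiability. ∎

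### Proof of Theorem 6

Take a maximal family of disjoint $k$-clusters $A_1,\dots,A_K$. Every voxel is within distance $k-1$ of their union, so $K\ge m/(k\Delta^k)=m^{1-o(1)}$. Choose $B_i\subseteq A_i$ with $|B_i|=j$, and put $I=\bigcup_iB_i$. Then $|A_i\setminus I|=k-j$.

The Lemma applies to the orthogonal vectors $b\mathbf 1_{B_i}$ with $g=2(1-\varepsilon)\log m$. Thus adding $b\mathbf 1_{B_i}$ to the mean, for a uniformly random $i$, changes the law of the map by $o(1)$ in total variation.

Suppose that $d$ has the form (1), with the test for $I$ based on $X_I$. Under $\mu=b\mathbf 1_{A_i}$, the mean of $X_I$ is $b\mathbf 1_{B_i}$. So for some $i$ the test rejects with probability at most $\alpha+o(1)$. When it does not reject, $d(A_i)\le k-j$.

Suppose instead that $d$ is non-decreasing. Under the mean $b\mathbf 1_{V\setminus I}$, the event that $d(S)>|S\setminus I|$ for some $S$ has probability at most $\alpha$. For some $i$, its probability under the mean $b\mathbf 1_{V\setminus I}+b\mathbf 1_{B_i}$ is therefore at most $\alpha+o(1)$. This mean is coordinatewise at least $b\mathbf 1_{A_i}$. By monotonicity, $\mathbb P(d(A_i)>k-j)\le\alpha+o(1)$ under $b\mathbf 1_{A_i}$ as well. ∎

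## References

Adapting to effective multiplicity in the winner's curse problem (2026). arXiv:2612.38403.

Adler, R. J., Moldavskaya, E. and Samorodnitsky, G. (2014). On the existence of paths between points in high level excursion sets of Gaussian random fields. *Annals of Probability* 42.

Andreella, A., Hemerik, J., Finos, L., Weeda, W. and Goeman, J. (2023). Permutation-based true discovery proportions for functional magnetic resonance imaging cluster analysis. *Statistics in Medicine* 42.

Arias-Castro, E., Candès, E. J. and Durand, A. (2011). Detection of an anomalous cluster in a network. *Annals of Statistics* 39.

Benjamini, Y. and Heller, R. (2007). False discovery rates for spatial signals. *Journal of the American Statistical Association* 102.

Benjamini, Y., Taylor, J. and Irizarry, R. A. (2019). Selection-corrected statistical inference for region detection with high-throughput assays. *Journal of the American Statistical Association* 114.

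Blain, A., Thirion, B. and Neuvial, P. (2022). Notip: Non-parametric true discovery proportion control for brain imaging. *NeuroImage* 260.

Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. *Annals of Statistics* 48.

Chen, X., Goeman, J. J., Krebs, T. J. P., Meijer, R. J. and Weeda, W. D. (2022). Adaptive cluster thresholding with spatial activation guarantees using all-resolutions inference. arXiv:2206.13587.

Dharamshi, A., Neufeld, A., Gao, L. L., Bien, J. and Witten, D. (2024). Decomposing Gaussians with unknown covariance. arXiv preprint.

Durand, G., Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc false positive control for structured hypotheses. *Scandinavian Journal of Statistics* 47.

Eklund, A., Nichols, T. E. and Knutsson, H. (2016). Cluster failure: Why fMRI inferences for spatial extent have inflated false-positive rates. *Proceedings of the National Academy of Sciences* 113.

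Ellis, J. L., Pecanka, J. and Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. *Biostatistics* 21.

Friston, K. J., Worsley, K. J., Frackowiak, R. S. J., Mazziotta, J. C. and Evans, A. C. (1994). Assessing the significance of focal activations using their spatial extent. *Human Brain Mapping* 1.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik* 21.

Goeman, J. J., Górecki, P., Monajemi, R., Chen, X., Nichols, T. E. and Weeda, W. (2023). Cluster extent inference revisited: quantification and localisation of brain activity. *Journal of the Royal Statistical Society B* 85.

Goeman, J. J., Hemerik, J. and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. *Annals of Statistics* 49.

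Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Rosenblatt, J. D., Finos, L., Weeda, W. D., Solari, A. and Goeman, J. J. (2018). All-resolutions inference for brain imaging. *NeuroImage* 181.

Vincent, L. (1993). Grayscale area openings and closings, their efficient implementation and applications. *Proceedings of the EURASIP Workshop on Mathematical Morphology and its Applications to Signal Processing*.

Woo, C.-W., Krishnan, A. and Wager, T. D. (2014). Cluster-extent based thresholding in fMRI analyses: pitfalls and recommendations. *NeuroImage* 91.

Zrnic, T. and Fithian, W. (2024a). Locally simultaneous inference. *Annals of Statistics* 52.

Zrnic, T. and Fithian, W. (2024b). A flexible defense against the winner's curse. arXiv:2411.18569.
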